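# MUST: $l_0$ Sparse Linear Regression with a Nearly Optimal Number of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding methods for $l_0$ penalized least squares, with or without momentum, access the regression matrix through matrix–vector products and stop near a fixed point of the hard-thresholding map. We determine how many products this task requires. Let $N$ be the initial optimality gap divided by the tuning parameter, and require the fixed point conditions in every coordinate to a small fixed relative tolerance. Deterministic algorithms need $\Theta(N)$ products, even for well-conditioned matrices, so no deterministic momentum rule improves the worst case. We give a randomized polynomial-time algorithm, Multilevel Sketched Thresholding (MUST), that needs only $\tilde O(\sqrt N)$ products for every regression matrix. We also prove that every randomized algorithm needs $\Omega(\sqrt{N/\log N})$ products.

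## I. Introduction

Sparse regression explains a signal by a few columns of a large dictionary. In imaging, compressed sensing and high-dimensional statistics, the dictionary is often available only as an operator, or is so large that each pass over it is expensive. The cost of an algorithm is then measured by the number of times it applies the operator.

We consider the model
$$y=Ax+\epsilon,$$
where $A$ is $d\times m$ with columns $a_1,\dots,a_m$, $x$ is sparse and $\epsilon$ is noise. For $\lambda>0$, the $l_0$ penalized least squares criterion is
$$F(x)=f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\|y-Ax\|_2^2 .$$
Global minimization is intractable in general, and algorithms aim at a fixed point instead. Given $\mu\ge\max_i\|a_i\|_2^2$ and $\theta\in[0,1]$, call $x$ a **$\theta$-fixed point** if for every $i$:

- (C1) if $x[i]=0$, then $|\nabla f(x)[i]|\le(1+\theta)\sqrt{2\lambda\mu}$;
- (C2) if $x[i]\ne0$, then $|\nabla f(x)[i]|\le\theta\sqrt{2\lambda\mu}$;
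- (C3) if $x[i]\ne0$, then $|x[i]|\ge\sqrt{2\lambda/\mu}$.

For $\theta=0$ and $\mu>\|A\|^2$, these are the conditions of Marjanovic, Ulfarsson and Hero [1, Lemma 3]. For $\theta=0$ and columns of squared norm $\mu$, they describe the more selective coordinate-wise minima [2]. A $\theta$-fixed point is an exact local minimizer of $F(x)+u^Tx$ for some $u$ with $\|u\|_\infty\le\theta\sqrt{2\lambda\mu}$.

A **product** is one evaluation of $v\mapsto Av$ or $v\mapsto A^Tv$. An algorithm is given $y,\lambda,\mu$, a starting point $x_0$ satisfying (C3), and a number $N\ge1$ such that
$$F(x_0)-\min F\le N\lambda .\tag{1}$$
For example, $x_0=0$ and $N=\max\{1,\|y\|_2^2/(2\lambda)\}$ are always valid. We ask how many products are needed to find a $\theta$-fixed point.

### A. Previous Work

Iterative Hard Thresholding (IHT) was analysed in [3]. The MIST algorithm of [1] adds a momentum step that preserves descent. It was compared there with hard-thresholding versions of FISTA [4], and its speed advantage was shown by simulation.

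When $\mu$ exceeds $\|A\|^2$ by a constant factor, IHT changes its support $O(N)$ times [5]. Accelerated rates are known once the support has settled [6], [7]. Geometric rates, with a coordinate-wise stopping rule like ours, are known for related penalties under sparse eigenvalue and noise assumptions [8]. We know of no earlier bound that is sublinear in $N$ for general $A$ and $y$.

Product complexity has recently been determined for linear systems [9] and, for deterministic algorithms, for matrix games [10]. For finding stationary points of general smooth functions in high dimension, randomization does not improve on gradient descent [11].

Our method maintains a gradient by sketching displacements at geometrically spaced scales, an idea used in [12], [13]. Those works arrange for the queries to be independent of the sketches. Here the iterates depend on the sketches, and such dependence can make a sketch fail [14]. Using a mechanism of Lyu, Cohen and Stemmer [15] answer $T$ adaptive norm queries to relative accuracy $\alpha$ with $\tilde O(\sqrt T/\alpha+\alpha^{-4})$ sketch rows. We need $m$ numbers per query, at accuracies down to about $N^{-1/4}$, so a different argument is required.

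Several ingredients are borrowed. Description length arguments for holdout reuse come from [16]. Limiting the exposure of a sketch through a learner that makes few corrections is the idea of [17], developed further in [18]. Our sampling step is modelled on online row sampling [19], and our coordinate steps on stagewise regression [20]. The lower bounds use a resisting oracle [21] and Gaussian conditioning as in [22].

### B. Paper Contribution

For every sufficiently small fixed $\theta>0$, we obtain the following worst-case numbers of products.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega(N)$ | $O(N)$ |
| Randomized | $\Omega(\sqrt{N/\log N})$ | $O(\sqrt N\log^7(2mN))$ |

The upper bounds hold for every $A$ and every $\mu\ge\max_i\|a_i\|_2^2$. The lower bounds already hold when $\frac\mu2I\preceq A^TA\prec\mu I$, which lies within the setting of [1]. Thus a quadratic speed-up is available for the $l_0$ problem, and it requires randomization. The randomized upper bound extends to concave penalties such as MCP and SCAD.

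Section II develops a routine for approximating adaptively chosen products. Section III gives the algorithm and Section IV its analysis. Section V contains the lower bounds, and Section VI concludes.

### C. Notation

We write $v[i]$ for an entry of $v$, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathbb I(\cdot)$ for an indicator. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$. The notation $\tilde O$ hides logarithmic factors. Arithmetic is exact.

## II. Preliminaries

Replacing $(A,x,y)$ by $(A/\sqrt\mu,\ x\sqrt{\mu/(2\lambda)},\ y/\sqrt{2\lambda})$ preserves $\theta$-fixed points and $N$. In all constructions and proofs we therefore take
$$\mu=1,\qquad\lambda=\tfrac12,\qquad\|a_i\|_2\le1 .$$

Consider a user who submits requests $(v_t,\omega_t)$, $t=1,2,\dots$, and wants an approximation of $A^TAv_t$ after each one. A request may be any function of $A$ and the earlier answers. Given $T$ and $V$, request $t$ is **admissible** if
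$$t\le T,\qquad\|Av_t\|_2^2\le\omega_t,\qquad\sum_{s\le t}\omega_s\le V .$$
In the analysis, the user is stopped just before the first inadmissible request.

**Theorem 1.** Let $V\ge\varepsilon^2$, $\delta\in(0,\frac12]$ and $\ell=\log(2mTV/(\varepsilon^2\delta))$. For every user, with probability at least $1-\delta$, the routine below returns answers $o_t$ with
$$\|o_t-A^TAv_t\|_\infty\le\varepsilon\quad\text{for all }t,$$
and uses $O(\ell^5\sqrt V/\varepsilon)$ products in total.

The proof is given in the Appendix.

### A. Evaluating Products from Sketches

Let $L$ be the least positive integer with $2^L\ge196L^2V/\varepsilon^2$, so that $L=O(\ell)$. Put
$$\eta=\frac{\varepsilon}{7L},\qquad\beta=\frac{\sqrt V}{\eta},\qquad q=\lceil C_0\beta\ell^3\rceil,$$
where $C_0$ is a large absolute constant. The routine rescales each request to $(v_t/\eta,\omega_t/\eta^2)$ and multiplies its answer by $\eta$. We describe it in the rescaled units, in which
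$$\sum_t\omega_t\le\beta^2,\qquad2^L\ge4\beta^2,$$
and the required accuracy is $7L$.

A **sketch** is a $q\times d$ matrix with independent $\mathcal N(0,1/q)$ entries. Let $\Pi$ be the projection onto the Euclidean ball of radius $2\sqrt\beta$ in $\mathbb R^q$.

---

**Product Routine**

Draw independent sketches $\Phi_0,\dots,\Phi_L$ and compute $X_j=\Phi_jA$. Maintain a matrix $U$ with orthonormal columns, initially empty, together with $A^TU$ and all $\Phi_jU$. At request $t$, write $r_t=(I-UU^T)Av_t$ and compute $z=(A^TU)^Tv_t$.

1. With probability $\pi_t=\min\{1,\omega_t/\beta\}$, answer exactly. Compute $Av_t$, $r_t$ and $A^Tr_t$, and return $(A^TU)z+A^Tr_t$. If $r_t\ne0$, append $r_t/\|r_t\|_2$ to $U$.

2. Otherwise, use no products:

   (a) Set $b_0=0$. For $j=1,\dots,L$, compute $\Phi_jr_t=X_jv_t-(\Phi_jU)z$ and $b_j=X_j^T\Pi(\Phi_jr_t)$.

   (b) For $j=1,\dots,L$, start from $p_j=0$. While some entry of $b_j-b_{j-1}-X_0^TX_0p_j$ exceeds $5$ in magnitude, take the first such entry $i$ and add $\pm e_i$ to $p_j$, with the sign of that entry. Call each addition a *correction at level $j$*.

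   (c) Return $(A^TU)z+X_0^TX_0(p_1+\dots+p_L)$.

---

Each $b_j$ with $j\ge1$ estimates $A^Tr_t$. The user learns about $\Phi_j$ only through the corrections at levels $j$ and above. We will show that a bound on their number decays geometrically in $j$, so that the last sketch remains accurate.

Call a sketch $\Phi$ **regular** if
$$\big|\|\Phi Ap\|_2-\|Ap\|_2\big|\le\frac{\|p\|_1}{16\sqrt\beta}\quad\text{for all }p.\tag{2}$$
For regular $\Phi$ and $\|r\|_2^2\le\beta$, let $\kappa(\Phi,r)$ be the least $\kappa\ge0$ such that
$$\big|(\Phi Ap)^T\Pi(\Phi r)-(Ap)^Tr\big|\le\tfrac12\|p\|_1+\kappa\|Ap\|_2\quad\text{for all }p.\tag{3}$$
A request handled in step 2 has $\|r_t\|_2^2\le\omega_t<\beta$. For such a request, put $\kappa_{0,t}=\|r_t\|_2$ and $\kappa_{j,t}=\kappa(\Phi_j,r_t)$ for $j\ge1$. Let $R$ be the matrix whose columns are these $r_t$, and put
$$B=2\beta\,(1+\log(6m/\delta)).$$

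**Lemma 1.** If $\Phi_0,\dots,\Phi_j$ are regular, then $\kappa_{j,t}\le3\sqrt\beta$, and request $t$ causes at most $\kappa_{j,t}^2+\kappa_{j-1,t}^2$ corrections at level $j$.

**Lemma 2.** Fix regular sketches. With probability at least $1-\delta/3$, at most $2\beta+\log(6/\delta)$ requests are answered exactly, and $\|R\|^2\le B$.

**Lemma 3.** Let $R$ be a fixed matrix with at most $T$ columns $r_t$, satisfying $\|r_t\|_2^2\le\beta$, $\|R\|_F\le\beta$ and $\|R\|^2\le B$. For a sketch $\Phi$ and $s>0$,
$$\Pr\Big\{\Phi\text{ is regular and }\sum_t\kappa(\Phi,r_t)^2>\frac{260Bs}{q}\Big\}\le e^{-s}.$$

## III. The Algorithm

The algorithm repairs the fixed point conditions one coordinate at a time, using gradient estimates $g_k$ from the Product Routine. For $k\ge1$, let $k^-$ be obtained from $k$ by clearing its lowest nonzero binary digit. Let $\mathcal H(z)=z\,\mathbb I(|z|\ge1)$.

---

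**Multilevel Sketched Thresholding (MUST) Algorithm**

Put $h=\theta/4$, $T=\lceil N/h^2\rceil$ and $J=\lfloor\log_2T\rfloor+1$. Start the Product Routine with $V=16JN/h$ and $\varepsilon=h/J$. Compute $g_0=\nabla f(x_0)$ and set $k=0$.

1. Call $i$ a *violator* if $x_k[i]=0$ and $|g_k[i]|>1+3h$, or if $x_k[i]\neq0$ and $|g_k[i]|>3h$. If there is none, output $x_k$.

2. Take the first violator $i$ with the largest $|g_k[i]|$, and let $s=\operatorname{sgn}(g_k[i])$. Change only coordinate $i$:
$$x_{k+1}[i]=\begin{cases}-s&\text{if }x_k[i]=0,\\ \mathcal H(x_k[i]-hs)&\text{otherwise.}\end{cases}$$

3. Store $\alpha_k=|x_{k+1}[i]-x_k[i]|$ and $c_k=\alpha_k(\|g_k\|_\infty+1)$. Increase $k$ by one.

4. Submit the request
$$v_k=x_k-x_{k^-},\qquad\omega_k=8\sum_{k^-\le j<k}c_j .$$
Set $g_k=g_{k^-}+o_k$ and return to step 1.

---

**Remark 1.** For fixed $\theta$, MUST performs $\tilde O(mN^{3/2}+dN)$ arithmetic operations besides its products. Its output can have order $N$ nonzero entries, as in Lemma 6 below. In that case it uses far fewer products than the number of variables it selects.

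## IV. Convergence Analysis

The following bound is global and non-asymptotic.

**Theorem 2.** Let $A$ and $y$ be arbitrary, $\mu\ge\max_i\|a_i\|_2^2$, $\theta\in(0,1]$ and $\delta\in(0,\frac12]$. Let $x_0$ satisfy (C3) and (1). With probability at least $1-\delta$, MUST decreases $F$ at every iteration and outputs a $\theta$-fixed point after
$$O\Big(\theta^{-3/2}\sqrt N\,\log^7\frac{2mN}{\theta\delta}\Big)$$
products. With exact gradients in place of the Product Routine, the algorithm is deterministic and uses $O(N/\theta^2)$ products.

The proof rests on Theorem 1 and two further lemmas. Call $g_k$ **accurate** if $\|g_k-\nabla f(x_k)\|_\infty\le h$.

**Lemma 4.** Suppose $g_k$ is accurate. If there is no violator, then $x_k$ is a $\theta$-fixed point. Otherwise,
$$F(x_k)-F(x_{k+1})\ge\max\{h^2,\ hc_k/4\}.$$

The next lemma shows that the squared displacement of the fitted values grows only linearly along the path. This is the source of the square root in Theorem 2.

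**Lemma 5.** If $g_s,\dots,g_{t-1}$ are accurate, then
$$\|A(x_t-x_s)\|_2^2\le8\sum_{s\le j<t}c_j .$$

The same argument covers MCP, SCAD, capped-$l_1$ and logarithmic penalties.

**Corollary 1.** Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and right derivative $\gamma\in(0,\infty)$ at zero. Let $G(x)=f(x)+\sum_i\varphi(|x[i]|)$, and suppose $G(0)-\inf G\le N\gamma^2/(2\mu)$ with $N\ge1$. With the probability and the randomized product bound of Theorem 2, one can find a point at which the one-sided derivative of $G$ in every direction $\pm e_i$ is at least $-\theta\gamma$.

**Remark 2.** Suppose the noise entries are independent with variance $\sigma^2$, the columns have squared norm $\mu$, and $\lambda=\sigma^2\log m$. Then $\theta=(2\log m)^{-1/2}$ makes the tolerance in (C2) equal to one standard deviation of $a_i^T\epsilon$. Reaching the noise level therefore costs only another logarithmic factor.

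## V. Lower Bounds

Let $\mathcal C_N$ be the class of instances $(A,y)$, of any dimensions, with
$$\tfrac\mu2I\preceq A^TA\prec\mu I,\qquad F(0)-\min F\le N\lambda .$$
An algorithm may choose its products adaptively, perform unlimited computation, and output any vector.

**Theorem 3.** There are absolute constants $\theta_0,c_0>0$ such that the following hold for all $\lambda,\mu>0$ and all sufficiently large $N$.

(a) No deterministic algorithm limited to $c_0N$ products finds a $\theta_0$-fixed point on every instance in $\mathcal C_N$.

(b) No randomized algorithm limited to $c_0\sqrt{N/\log N}$ products does so with probability at least $1/2$ on every instance in $\mathcal C_N$. This remains true under the restrictions $d=m\le N$ and $F(0)\le N\lambda$.

Part (a) applies to IHT, MIST and hard-thresholding FISTA, under any deterministic choice of step sizes, momentum parameters and restarts. The proof uses two families of instances. In both, $T$ is the length of a hidden chain.

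### A. Instances for Deterministic Algorithms

Let $T\ge3$ and $d=m=10^9T^3$. Let $U=[u_1,\dots,u_T]$ have orthonormal columns orthogonal to $\mathbf 1$, with
$$\|u_t-e_{i_t}\|_2\le10^{-4}/T\tag{4}$$
for distinct indices $i_1,\dots,i_T$. Let $S$ be the $T\times T$ shift matrix, with $Se_t=e_{t+1}$ for $t<T$ and $Se_T=0$. Define
$$A=I-\tfrac18U(I+S)U^T,\qquad y=\tfrac{61}{64}\mathbf 1+\tfrac87u_1 .\tag{5}$$

**Lemma 6.** The singular values of $A$ lie in $[\frac34,1]$, and $F(0)-\min F\le32T$. Every $\frac1{64}$-fixed point has support exactly $\{i_1,\dots,i_T\}$.

### B. Instances for Randomized Algorithms

Set $\sigma=1/5$. Choose absolute constants $\Lambda$, $\rho$ and $w$, in this order, so that $1/w$ is an integer and
$$\begin{gathered}18p^{4/3}\le\sigma p/8+\Lambda p^2\quad\text{for all }p\ge0,\\ 0<\rho\le10^{-4},\qquad72\Lambda\rho\le\sigma/8,\qquad18(72\rho)^{4/3}\le\sigma\rho/64,\\ 0<184w(\Lambda+8)\le\sigma\rho/64 .\end{gathered}\tag{6}$$

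Let $3\le T\le n$. Draw $\xi_1,\dots,\xi_T\in\{0,1\}^n$ with independent Bernoulli($\rho$) entries. Independently, draw $n\times n$ matrices $Z_1,\dots,Z_{T-1}$ with independent $\mathcal N(0,1/n)$ entries. Put
$$Y_t=Z_t+\frac{\sigma}{\rho n}\xi_{t+1}\xi_t^T\quad(1\le t<T),\qquad Y_0=Y_T=0 .$$
For $u=(u_1,\dots,u_T)\in\mathbb R^{Tn}$, define a symmetric matrix $W$ and a vector $b$ by
$$(\Lambda+8)(Wu+b)_t=Y_{t-1}u_{t-1}+Y_t^Tu_{t+1}-\frac\Lambda n(\mathbf 1^Tu_t)\mathbf 1-\frac\sigma4\mathbf 1+\sigma\mathbb I(t=1)\xi_1 .\tag{7}$$

The regression problem has $d=m=Tn/w$. Its coordinates are pairs $(i,j)$ with $1\le i\le Tn$ and $1\le j\le1/w$. Define $E$ by $(Eu)[i,j]=u[i]$, so that $\bar x=wE^Tx$ averages $x$ over $j$. Set
$$\begin{gathered}K=\tfrac{w^2}2E(I+W)E^T,\qquad c[i,j]=1+wb[i]-jw^2,\\ A=I-K,\qquad y=(I+K)c .\end{gathered}\tag{8}$$

The next two lemmas say that every fixed point reveals part of $\xi_T$, and that this information cannot be obtained quickly.

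**Lemma 7.** With probability tending to one as $n\to\infty$, we have $(1-w)I\preceq A\preceq I$ and $F(0)\le m$, and every $w^2$-fixed point satisfies
$$\langle\xi_T,\bar x_T\rangle>3\rho\sqrt n\,\|\bar x_T\|_2 .$$

**Lemma 8.** Let $T=\lfloor c_1n/\log n\rfloor$, where $c_1>0$ is a sufficiently small absolute constant. Give an algorithm $\xi_1$ and $T-2$ rounds. In each round it chooses $v_1,\dots,v_T\in\mathbb R^n$ and receives $Y_tv_t$ and $Y_t^Tv_{t+1}$ for all $t<T$. If it then outputs $v$, the probability that
$$\langle\xi_T,v\rangle>3\rho\sqrt n\,\|v\|_2$$
tends to zero as $n\to\infty$, uniformly over algorithms.

## VI. Conclusion

At a small fixed coordinate-wise tolerance, finding a hard-thresholding fixed point takes $\Theta(N)$ products deterministically and $\tilde\Theta(\sqrt N)$ products with randomization. MUST attains the latter bound without a conditioning or incoherence assumption.

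The lower bounds concern access through products and do not cover methods that read entries of $A$ directly. The constants in MUST are large, and we make no claim about its practical speed. We have not determined the optimal dependence on $\theta$ as $\theta\to0$.

## VII. Appendix

We use three standard facts about a sketch $\Phi$.

- **(G1)** For an absolute constant $C$, with probability at least $1-e^{-s}$,
$$\big|\|\Phi Ap\|_2-\|Ap\|_2\big|\le C\sqrt{(s+\log2m)/q}\;\|p\|_1\quad\text{for all }p.$$
This is the matrix deviation inequality [23] on the convex hull of the vectors $\pm a_i$.
- **(G2)** For fixed $R$, $\mathbb E\|\Phi R\|\le\|R\|+\|R\|_F/\sqrt q$ [24, Prop. 10.1].
- **(G3)** If a closed set $\mathcal G$ has $\Pr\{\Phi\in\mathcal G\}\ge\frac12$, then with probability at least $1-e^{-s}$ the Frobenius distance from $\Phi$ to $\mathcal G$ is at most $\sqrt{2s/q}$. This is Gaussian isoperimetry [25].

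**Proof of Lemma 1.** By (2), the left side of (3) is at most
$$2\sqrt\beta\|\Phi Ap\|_2+\sqrt\beta\|Ap\|_2\le3\sqrt\beta\|Ap\|_2+\tfrac18\|p\|_1 .$$
So $\kappa_{j,t}\le3\sqrt\beta$. Applying (2) to $\Phi_0$ now gives
$$|p^T(b_j-A^Tr_t)|\le\|p\|_1+\kappa_{j,t}\|X_0p\|_2,$$
and this also holds for $j=0$. With $b=b_j-b_{j-1}$ and $\kappa=\kappa_{j,t}+\kappa_{j-1,t}$, it follows that
$$\psi(p):=\tfrac12\|X_0p\|_2^2-b^Tp\ge-2\|p\|_1-\kappa^2/2 .$$
The columns of $X_0$ have norm at most $2$, so each correction lowers $\psi$ by at least $5-2=3$. After $n$ corrections, $\|p_j\|_1\le n$, and hence $3n\le2n+\kappa^2/2$. Thus $n\le\kappa^2/2\le\kappa_{j,t}^2+\kappa_{j-1,t}^2$. ∎

**Proof of Lemma 2.** Let $\chi_t$ indicate an exact answer. Both $r_t$ and $\pi_t$ are determined before $\chi_t$ is drawn. Conditionally on the past,
$$\mathbb Ee^{\chi_t-2\pi_t}\le1,\qquad\mathbb Ee^{\pi_t/2-\chi_t}\le1 .$$
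Since $\sum_t\pi_t\le\beta$, the first inequality and Markov's inequality give $\sum_t\chi_t\le2\beta+\log(6/\delta)$ with probability at least $1-\delta/6$.

For the norm bound we use the trace method of [26]. Work on the range of $A$, whose dimension is at most $m$. Let $P_t$ be the projection onto the span of $r_t$, taken to be zero after the user stops. Put $Q_t=\sum_{s\le t}(\pi_s/2-\chi_s)P_s$. By the Golden–Thompson inequality, conditionally on the past,
$$\mathbb E\operatorname{tr}e^{Q_t}\le\operatorname{tr}\big(e^{Q_{t-1}}\,\mathbb Ee^{(\pi_t/2-\chi_t)P_t}\big)\le\operatorname{tr}e^{Q_{t-1}} .$$
Hence $Q_T\preceq\log(6m/\delta)I$ with probability at least $1-\delta/6$.

The residuals of the exactly answered requests are mutually orthogonal, so $\sum_t\chi_tP_t\preceq I$. Each other request has $r_tr_t^T\preceq\omega_tP_t=\beta\pi_tP_t$. Therefore $RR^T\preceq\beta\sum_t\pi_tP_t\preceq BI$. ∎

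**Proof of Lemma 3.** Let $\mathcal G$ be the closed set of matrices $\Psi$ such that, for all $i$ and $t$,
$$|(\Psi a_i)^T\Psi r_t-a_i^Tr_t|\le\tfrac14,\qquad\|\Psi r_t\|_2\le2\sqrt\beta,\qquad\|\Psi R\|\le8\sqrt B .$$
By Bernstein's inequality, a sketch violates any one of the first two conditions with probability at most $2e^{-\Omega(q/\beta)}$. For large $C_0$, they therefore all hold with probability at least $3/4$. By (G2), $\mathbb E\|\Phi R\|\le2\sqrt B$, so the third holds with probability at least $3/4$. Thus $\Pr\{\Phi\in\mathcal G\}\ge\frac12$.

By (G3), with probability at least $1-e^{-s}$ we can write $\Phi=\Psi+D$ with $\Psi\in\mathcal G$ and $\|D\|_F^2\le2s/q$. Put $z_t=\Pi(\Phi r_t)-\Psi r_t$. Since $\Pi$ is nonexpansive and fixes $\Psi r_t$,
$$\|z_t\|_2\le\min\{\|Dr_t\|_2,\ 4\sqrt\beta\}.$$
Moreover,
$$(\Phi Ap)^T\Pi(\Phi r_t)=(\Phi Ap)^Tz_t+(Ap)^TD^T\Psi r_t+(\Psi Ap)^T\Psi r_t .$$
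If $\Phi$ is regular, the first term has magnitude at most $\|Ap\|_2\|Dr_t\|_2+\frac14\|p\|_1$. The last term is within $\frac14\|p\|_1$ of $(Ap)^Tr_t$. Hence
$$\kappa(\Phi,r_t)\le\|Dr_t\|_2+\|D^T\Psi r_t\|_2,$$
and
$$\sum_t\kappa(\Phi,r_t)^2\le2\|D\|_F^2\big(\|R\|^2+\|\Psi R\|^2\big)\le260Bs/q .\qquad∎$$

**Proof of Theorem 1.** By (G1), all sketches are regular with probability at least $1-\delta/3$. Generate the decisions in step 1 by comparing $\pi_t$ with independent uniform variables drawn in advance. Define
$$E_j=\sum_t\kappa_{j,t}^2,\qquad S_j=\sum_{l=j}^LE_l,$$
and let $M_j$ be the total number of corrections at levels $j,\dots,L$. For regular sketches, Lemma 1 shows that these quantities are finite and that
$$M_j\le2S_{j-1}.\tag{9}$$

Fix $j\ge1$. Condition on the uniform variables and on regular $\Phi_0,\dots,\Phi_{j-1}$. A *record* is a finite list of triples $(t,i,\pm)$ with $t\le T$ and $i\le m$. There are $(2mT)^M$ records of length $M$.

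Each record defines a replay of the interaction: at request $t$, replace $p_j+\dots+p_L$ in step 2(c) by the sum of the vectors $\pm e_i$ listed for $t$. The replay does not use $\Phi_j,\dots,\Phi_L$, so its matrix $R$ is fixed under our conditioning.

Let $\ell'=\log(12mTL/\delta)$. For every record whose replay has $\|R\|^2\le B$, apply Lemma 3 to $\Phi_j$ with $s=(M+1)\ell'$, where $M$ is the length of the record. The other hypotheses of that lemma follow from admissibility. The total failure probability is at most
$$\sum_{M\ge0}(2mT)^Me^{-(M+1)\ell'}\le\frac{\delta}{3L}.$$

The actual interaction equals the replay of its own corrections at levels $j,\dots,L$, a record of length $M_j$. Take a union bound over $j$ and use Lemma 2. With probability at least $1-\delta$, the sketches are regular, the conclusions of Lemma 2 hold, and
$$E_j\le\frac{260B\ell'}{q}(M_j+1)\le\frac{M_j+1}{4L},\qquad j=1,\dots,L.\tag{10}$$
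The last inequality holds for large $C_0$ because $B\ell'L=O(\beta\ell^3)$.

Since $M_l\le M_j$ for $l\ge j$, summing (10) and using (9) gives
$$S_j\le\tfrac12S_{j-1}+\tfrac14 .$$
Also $S_0=E_0+S_1$ and $E_0\le\beta^2$, so $S_0\le2\beta^2+\frac12$. Consequently,
$$E_L=S_L\le\tfrac12+2^{1-L}\beta^2\le1 .$$
Taking $p=e_i$ in (3) gives $\|b_L-A^Tr_t\|_\infty\le\frac32$ for every request handled in step 2. The stopping rule in step 2(b) gives $\|b_L-X_0^TX_0\sum_jp_j\|_\infty\le5L$. The answer therefore has error at most $7L$, as required.

The number of products is $(L+1)q+O(\beta+\ell)=O(\ell^5\sqrt V/\varepsilon)$. There are $M_1\le4\beta^2+1$ corrections, and each correction or request costs $\tilde O(m\beta)$ operations. Drawing the sketches and maintaining $U$ and the $\Phi_jU$ costs $\tilde O(d\beta^2)$ more. ∎

**Proof of Lemma 4.** Every update preserves (C3). If there is no violator, (C1) and (C2) follow from accuracy and $4h=\theta$.

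Otherwise, let $i$ be the chosen coordinate. Write $g=|\nabla f(x_k)[i]|$, $\alpha=\alpha_k$ and $D=F(x_k)-F(x_{k+1})$. The true derivative has sign $s$, and $g>2h$. The update moves in direction $-s$, so $f$ decreases by at least $\alpha g-\alpha^2/2$. There are three cases.

- If the coordinate enters the support, then $\alpha=1$, $g>1+2h$ and $D\ge g-1$.
- If it stays in the support, then $\alpha=h$ and $D\ge\alpha(g-h/2)$.
- If it leaves the support, then $1\le\alpha<1+h$ and $D\ge\alpha g-(\alpha^2-1)/2\ge\alpha(g-h)$.

In every case, $h\le\alpha\le\frac54$ and $D\ge\alpha\max\{h,g-1\}$. In particular, $D\ge h^2$.

Any coordinate where $g_k$ exceeds $1+3h$ in magnitude is a violator. Hence $\|g_k\|_\infty\le\max\{1+3h,\ g+h\}$, and $c_k\le D+3\alpha\le4D/h$. ∎

**Proof of Lemma 5.** Put $\gamma_j=\|\nabla f(x_j)\|_\infty$. Since $h\le\frac14$ and $\alpha_j\le\frac54$,
$$|f(x_{j+1})-f(x_j)|\le\alpha_j\gamma_j+\alpha_j^2/2\le c_j .$$
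Choose $r\in\{s,\dots,t-1\}$ minimizing $\gamma_r$. For $u\in\{s,t\}$, summing over the steps between $r$ and $u$,
$$\tfrac12\|A(x_u-x_r)\|_2^2=f(x_u)-f(x_r)-\nabla f(x_r)^T(x_u-x_r)\le\sum_j(c_j+\gamma_r\alpha_j)\le2\sum_jc_j .$$
The two sets of steps partition $\{s,\dots,t-1\}$. The claim follows from $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$. ∎

**Proof of Theorem 2.** Apply Theorem 1 with MUST as the user, and work on its success event. We show by induction that each request is admissible and each $g_k$ is accurate. The initial gradient is exact.

Suppose $g_0,\dots,g_{k-1}$ are accurate and request $k$ is made. The total decrease of $F$ is at most $N/2$, so Lemma 4 gives $k\le T$ and $\sum_{j<k}c_j\le2N/h$. Lemma 5 gives $\|Av_k\|_2^2\le\omega_k$. The intervals $[t^-,t)$ are distinct dyadic intervals, so each $j$ lies in at most $J$ of them. Thus
$$\sum_{t\le k}\omega_t\le16JN/h=V,$$
and request $k$ is admissible. The error in $g_k$ is the sum of at most $J$ answer errors, one for each nonzero binary digit of $k$. It is therefore at most $J\varepsilon=h$.

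By Lemma 4, the algorithm descends and stops at a $\theta$-fixed point within $T$ iterations. Since $\sqrt V/\varepsilon=4J^{3/2}h^{-3/2}\sqrt N$, Theorem 1 gives the product bound, and the operation count in its proof gives Remark 1. With exact gradients, each iteration uses two products. ∎

**Proof of Corollary 1.** Rescale so that $\mu=\gamma=1$, and start at zero. Call a direction $\pm e_i$ a violator if the one-sided derivative of $G$, computed with $g_k$ in place of $\nabla f(x_k)$, is below $-3h$. Choose a violator with the largest $|g_k[i]|$ and move by $h$ in that direction. If $g_k$ is accurate and there is no violator, the required conclusion holds.

The iterates lie in $h\mathbb Z^m$, so no step crosses zero. By concavity, the change in the penalty is at most its linearization. Hence the decrease $D$ in $G$ is at least $2h^2-h^2/2\ge h^2$.

If $\|g_k\|_\infty>1+3h$, the chosen coordinate attains this norm. Since $\varphi$ is 1-Lipschitz, we then have $D\ge h(\|g_k\|_\infty-1-3h/2)$. In all cases $c_k\le D+3h\le4D/h$. These are the bounds of Lemma 4, and the proofs of Lemma 5 and Theorem 2 apply unchanged. ∎

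**Proof of Lemma 6.** On the range of $U$, the matrix $A$ acts as $\frac78I-\frac18S$. On the orthogonal complement it is the identity. This gives the singular value bounds. Also,
$$A^TA=I-UMU^T,\qquad A^Ty=\tfrac{61}{64}\mathbf 1+u_1,$$
where $M=\frac1{64}\big(15I-S^TS+7(S+S^T)\big)$. The matrix $M$ is symmetric and entrywise nonnegative, with row sums at most $\frac7{16}$.

Let $U_0=[e_{i_1},\dots,e_{i_T}]$ and $\zeta=10^{-4}/\sqrt T$. By (4), $\|U-U_0\|\le\zeta$, so $\|UMU^T-U_0MU_0^T\|\le\zeta$. Split $x=x'+x''$ into its parts on and off $\{i_1,\dots,i_T\}$. Then
$$\|Ax\|_2^2\ge(1-\zeta)\|x\|_2^2-\tfrac7{16}\|x'\|_2^2 .\tag{11}$$
Use (11), and apply $a|z|-\frac12\le\frac12a^2z^2$ with $a=\frac{61}{64}$ to the nonzero entries of $x''$. This gives
$$F(0)-F(x)=y^TAx-\tfrac12\|Ax\|_2^2-\tfrac12\|x\|_0\le2\sqrt T\|x\|_2-\tfrac1{32}\|x\|_2^2\le32T .$$

Now let $x$ be a $\frac1{64}$-fixed point. By (C2), $x^T\nabla f(x)\le\frac1{64}\|x\|_1$. By (C3), $\|x''\|_1\le\|x''\|_2^2$. Hence
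$$\|Ax\|_2^2\le\tfrac{62}{64}\|x''\|_2^2+2\sqrt T\|x\|_2 .$$
Together with (11), this gives $\|x\|_2\le128\sqrt T$. Thus $z=x-\nabla f(x)$ satisfies
$$\big\|z-\big(U_0MU_0^Tx+\tfrac{61}{64}\mathbf 1+e_{i_1}\big)\big\|_\infty\le129\cdot10^{-4}<\tfrac1{64}.$$

A nonzero entry of $x$ requires $|z[i]|\ge\frac{63}{64}$, so $x''=0$. If the smallest entry of $x$ were $-\nu<0$, then (C2) would give $-\nu\ge-\frac7{16}\nu+\frac{59}{64}$, which is impossible. So $x\ge0$.

It follows that $z[i_1]>\frac{65}{64}$, and (C1) and (C3) force $x[i_1]\ge1$. Whenever $t<T$ and $x[i_t]\ge1$, we have $z[i_{t+1}]\ge\frac{61+7-1}{64}>\frac{65}{64}$, so $x[i_{t+1}]\ge1$. ∎

**Proof of Lemma 7.** *Typical instances.* With probability tending to one, the following hold for all $t$: $\frac34\rho n\le\|\xi_t\|_1\le2\rho n$, $\|Z_t\|\le3$, and
$$|u^TZ_tv|\le9np^{4/3}\tag{12}$$
for all $p\in[\rho,1]$ and $u,v\in[0,1]^n$ with $\|u\|_1,\|v\|_1\le pn$.

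The first two are standard tail bounds. For (12), put $s=\lceil pn\rceil$. By bilinearity it suffices to consider binary vectors with at most $s$ ones. There are at most $(en/s)^{2s}$ pairs, and each gives a centered Gaussian of variance at most $s^2/n$. Except with probability $2e^{-s}$, all are bounded in magnitude by $s\sqrt{6s\log(en/s)/n}$, which is at most $9np^{4/3}$ once $\rho n\ge1$. Sum the failure probabilities over $s\ge\rho n$ and $t$.

Work on this event, and define $\|u\|_*=\max_t\|u_t\|_2/\sqrt n$. Since $\|Y_t\|\le4$, the norms of the blocks in each block row of $W$ sum to at most one. So $W$ has operator norm at most one for both $\|\cdot\|_2$ and $\|\cdot\|_*$. It follows that $0\preceq K\preceq wI$ and $F(0)\le\frac12(1+w)^4m\le m$.

*Reduction to a box.* Let $x$ be a $w^2$-fixed point. By (8),
$$z:=x-\nabla f(x)=c+2Kx-K^2(x+c).$$
Thus $z[i,j]=1+w(\phi[i]-jw)$, where
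$$\phi=(I+W)\bar x+b-\tfrac w4(I+W)^2(\bar x+\bar c).$$
Let $u$ be the projection of $\phi$ onto $[0,1]^{Tn}$. We claim that
$$|\bar x[i]-u[i]|\le9w(1+|\phi[i]|).\tag{13}$$

If $|\phi[i]|>1/w$, then $|x[i,j]|\le|z[i,j]|+w^2\le2+w|\phi[i]|$, which implies (13). If $|\phi[i]|\le1/w$, there are three kinds of index $j$.

- If $\phi[i]-jw>w$, then $x[i,j]\ne0$ by (C1), and $|x[i,j]-1|\le w(1+|\phi[i]|)+w^2$ by (C2).
- If $\phi[i]-jw<-w$, then $-w\le z[i,j]<1-w^2$, so $x[i,j]=0$.
- At most three indices remain. For each, $x[i,j]$ is within $2$ of $\mathbb I(jw<\phi[i])$.

The average of $\mathbb I(jw<\phi[i])$ over $j$ is within $w$ of $u[i]$. Averaging the three cases proves (13).

We have $\|\phi\|_*\le3(1+\|\bar x\|_*)$, and (13) gives $\|\bar x\|_*\le1+9w(1+\|\phi\|_*)$. Since $w\le1/100$, it follows that
$$\|\bar x\|_*\le2,\qquad\|\bar x-u\|_*\le90w,\qquad\|\phi-u-(Wu+b)\|_*\le184w .$$
Put $H=(\Lambda+8)(\phi-u)$. By (6), $H$ differs from the right side of (7) by at most $\sigma\rho/64$ in $\|\cdot\|_*$. By the definition of $u$, we have $H[i]\ge0$ where $u[i]>0$, and $H[i]\le0$ where $u[i]<1$.

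*Every block is sparse.* Let $p=\max_t\|u_t\|_1/n$. If $p\ge\rho$, apply $u_t^TH_t\ge0$ at a maximizing $t$. Using (12), we obtain
$$\sigma p/4+\Lambda p^2\le18p^{4/3}+8\sigma\rho+\sigma\rho/64 .$$
By (6), $p\le72\rho$. The same bound is trivial if $p<\rho$.

*Every block overlaps its hidden vector.* Suppose $t=1$ or $\langle\xi_{t-1},u_{t-1}\rangle\ge\rho n/2$. Let $v[i]=\xi_t[i](1-u_t[i])$. Then
$$0\ge v^TH_t\ge\Big(\frac\sigma2-\frac\sigma4-72\Lambda\rho\Big)\|v\|_1-18n(72\rho)^{4/3}-\frac{\sigma\rho n}{64}.$$
By (6), $\|v\|_1\le\rho n/4$. Hence $\langle\xi_t,u_t\rangle=\|\xi_t\|_1-\|v\|_1\ge\rho n/2$. By induction this holds for $t=T$.

Finally, (6) implies $90w\le\sqrt\rho/10$, so $\|\bar x_T-u_T\|_2\le\sqrt{\rho n}/10$. Therefore
$$\langle\xi_T,\bar x_T\rangle\ge\rho n/3,\qquad\|\bar x_T\|_2\le9\sqrt{\rho n}.$$
The claim follows because $27\sqrt\rho<1/3$. ∎

**Proof of Lemma 8.** Fix the algorithm's random seed. By Gram–Schmidt, we may assume that the queries $v_t^1,v_t^2,\dots$ in each block are orthonormal. We append an unanswered round $T-1$, so that the output lies in the span of the queries in block $T$. Let $P_t^s$ be the projection onto the span of $v_t^1,\dots,v_t^s$, and put
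$$\gamma_t^s=\frac{\sigma\langle\xi_t,v_t^s\rangle}{\rho\sqrt n}.$$

*A stronger oracle.* Reveal the responses one at a time. Given all $\xi_t$ and the earlier responses, the part of $Z_t$ orthogonal on both sides to the earlier queries retains its Gaussian law. Hence the new part of $Y_tv_t^s$ is a known orthogonal projection of $(\gamma_t^s\xi_{t+1}+g)/\sqrt n$, where $g$ is a fresh standard Gaussian vector. The same holds for $Y_{t-1}^Tv_t^s$, with $\xi_{t-1}$ in place of $\xi_{t+1}$.

It therefore suffices to treat an oracle that, in round $s$, reveals $\gamma_{t'}^s\xi_t+g$ for every ordered pair of adjacent blocks $(t,t')$, with independent noise vectors. Round every $\gamma_t^s$ toward zero to a multiple of $n^{-3}$. There are at most $2n^2$ observations, so this changes the joint law by at most $2n^{-1/2}$ in total variation.

*Fixed coefficients.* Suppose $\xi=\xi_t$ is observed through vectors $\gamma_r\xi+g_r$, where the $\gamma_r$ are fixed and $\sum_r\gamma_r^2\le1$. Let $P$ be a projection of rank at most $T$ determined by these observations, and let $\hat\xi$ be the posterior mean.

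The entries of $\hat\xi$ are independent and lie in $[0,1]$. Let $\mathcal L$ be the likelihood ratio for one coordinate, and let $\mathbb E_0$ denote expectation when that coordinate is zero. Since $\mathbb E_0\mathcal L^2=\exp(\sum_r\gamma_r^2)$,
$$\mathbb E\,\hat\xi[i]^2=\mathbb E_0\frac{\rho^2\mathcal L^2}{1-\rho+\rho\mathcal L}\le\frac{e\rho^2}{1-\rho}\le3\rho^2 .$$
By Hoeffding's inequality, $\|\hat\xi\|_2\le2\rho\sqrt n$ except with probability $e^{-2\rho^4n}$.

Given the observations, the entries of $\xi-\hat\xi$ are independent and centered, and each has range of length one. Apply Hoeffding's inequality on a $\frac12$-net, of size at most $5^T$, of the unit sphere in the range of $P$. Combining the two estimates gives
$$\Pr\{\|P\xi\|_2>3\rho\sqrt n\}\le e^{-2\rho^4n}+5^Te^{-\rho^2n/2}.\tag{14}$$

*Adaptive coefficients.* Call block $t$ *hidden at time $s$* if $\|P_t^s\xi_t\|_2\le3\rho\sqrt n$. Fix $t\ge2$ and $1\le s\le T-1$. List the rounded numbers $\gamma_{t-1}^r,\gamma_t^r,\gamma_{t+1}^r$ for $r<s$, omitting a nonexistent block. There are at most $(3n^3/\rho)^{3T}$ possible lists.

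For each list, replay the interaction using its entries in place of those coefficients. Condition on the other hidden vectors and on the noise in their observations. The replay then depends on $\xi_t$ only through observations with fixed coefficients. So (14) applies whenever the listed neighbouring coefficients have squared sum at most one.

The actual interaction equals the replay of its own list. If the neighbours of $t$ are hidden at time $s-1$, that squared sum is at most $18\sigma^2<1$. For small $c_1$, a union bound over $t$, $s$ and the lists shows that, with probability tending to one, the following holds for all $t\ge2$ and $1\le s\le T-1$: if the neighbours of $t$ are hidden at time $s-1$, then $t$ is hidden at time $s$.

All blocks are hidden at time zero. By induction, every block $t\ge s+1$ is hidden at time $s$. Take $s=T-1$. ∎

**Proof of Theorem 3.** We first allow $A^TA\preceq I$ and take the tolerance to be $w^2\le\frac1{64}$.

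(a) Let $T=\lfloor N/64\rfloor$, and suppose the algorithm makes $T-2$ products, padding with zero queries if necessary. We construct the instance (5) as it runs.

Let $P$ be any projection of rank at most $2T$. Fewer than $4\cdot10^8T^3$ indices have $P_{ii}>10^{-8}/(2T^2)$. For each remaining index, the unit vector $u$ along $(I-P)e_i$ satisfies $\|u-e_i\|_2^2\le2P_{ii}$, and hence (4). Whenever a new $u_t$ must be orthogonal to at most $2T$ given vectors, at least two unused indices are therefore available.

Choose $u_1\perp\mathbf 1$, which fixes $y$. On receiving query $v_s$, choose $u_{s+1}$ orthogonal to $\mathbf 1$, to all earlier $u_t$ and to all queries so far. Later vectors will also be orthogonal to $v_s$. Thus $Av_s$ and $A^Tv_s$ depend only on $u_1,\dots,u_{s+1}$, and the query can be answered.

After the last query, $u_T$ can be chosen in the same way with two different indices $i_T$. The two instances give the same transcript. By Lemma 6 they have no common $\frac1{64}$-fixed point, so the algorithm fails on one of them. Both have gap at most $32T\le N\lambda$.

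(b) Let $T=\lfloor c_1n/\log n\rfloor$, with $n$ the largest integer for which $2Tn/w\le N$. Then $T=\Omega(\sqrt{N/\log N})$ and $m\le N\lambda$.

In the instance (8), the vector $c$ is determined by $\xi_1$. Computing $y$, or any product with $A=A^T$, takes one round of Lemma 8. An algorithm with $T-3$ products can thus be simulated in $T-2$ rounds. Apply Lemma 8 to the vector $\bar x_T$ formed from its output. By Lemma 7, the output is a $w^2$-fixed point with probability tending to zero, whereas the instance meets the required bounds with probability tending to one. So the success probability is below $1/2$ on some valid instance.

Finally, put $\theta_0=w^2/3$ and multiply both $A$ and $y$ by $(1+\theta_0)^{-1/2}$. In both constructions this gives $\frac12I\preceq A^TA\prec I$, and it increases neither $F(0)$ nor $F(0)-\min F$. The gradient is divided by $1+\theta_0$. Since $(1+\theta_0)^2\le1+w^2$, every $\theta_0$-fixed point of the scaled instance is a $w^2$-fixed point of the original one. Both lower bounds therefore hold on $\mathcal C_N$. ∎

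## References

[1] G. Marjanovic, M. O. Ulfarsson, and A. O. Hero III, "MIST: $l_0$ sparse linear regression with momentum," arXiv:1409.7193, 2014.

[2] H. Hazimeh and R. Mazumder, "Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms," *Oper. Res.*, vol. 68, 2020.

[3] T. Blumensath and M. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[5] Z. Lu, "Iterative hard thresholding methods for $l_0$ regularized convex cone programming," *Math. Program.*, vol. 147, 2014.

[6] F. Wu and W. Bian, "Accelerated iterative hard thresholding algorithm for $l_0$ regularized regression problem," *J. Global Optim.*, vol. 76, 2020.

[7] S. Mukhopadhyay and D. Mukherjee, "Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding," arXiv:2606.09382, 2026.

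[8] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Ann. Statist.*, vol. 42, 2014.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[12] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, "Solving tall dense linear programs in nearly linear time," *STOC*, 2020.

[13] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886, 2023.

[14] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" *STOC*, 2013.

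[15] E. Cohen and U. Stemmer, "No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches," arXiv:2610.25008, 2026.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NIPS*, 2015.

[17] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Adversarial robustness on insertion-deletion streams," arXiv:2602.20854, 2026.

[18] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[19] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[20] P. Zhao and B. Yu, "Stagewise Lasso," *J. Mach. Learn. Res.*, vol. 8, 2007.

[21] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

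[22] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[23] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

[24] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[25] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[26] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.
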